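# How Much Neighborhood Matters: A Square-Root Law for Influence Maximization with Limited Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A campaign that can contact only a few users of a social network may ask them to bring in their friends. Approximation guarantees for this approach compare an algorithm with the best policy that has the same limited access. They do not say how much influence the limitation costs, or how much the friends recover.

We answer both questions for the independent cascade model on a known network of $n$ users. Each user is accessible independently with probability $p$, and $k\le pn$ seeds are chosen among the accessible users and their friends. In every network with symmetric propagation probabilities, a greedy policy retains in expectation at least a $(2-k^{-1/2})\sqrt p-16p$ fraction of the optimal spread under *full* access. No policy can guarantee more than $2\sqrt p$, and without friends the worst-case fraction is $\Theta(p)$. If $h\ge1$ hops are allowed and the optimum influences $\Theta(L)$ users per seed, the worst-case fraction over symmetric networks is $\Theta(1/L+\min\{pL,\sqrt{ph},1\})$. Without symmetry, one hop guarantees only $\Theta(p\log(2/p))$. These results hold for non-adaptive and for adaptive seeding, each compared with its own full-access optimum. The main tool is a quadratic cut inequality for percolation on an arbitrary graph.

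## 1 Introduction

Viral marketing starts a cascade by rewarding a few early adopters, called seeds. Influence maximization (IM) asks which seeds produce the largest cascade [2]. Its classical form lets the campaign choose any user.

A merchant, however, can usually contact only its own customers. Seeman and Singer [3] proposed recruiting them as agents and seeding their friends. Feng *et al.* [1] developed this idea with discounts and adaptive feedback. To support it, they proved a set-wise friendship paradox: as the sampling rate tends to zero, the neighbors of a random sample have at least the sample's average degree in expectation.

Two gaps remain. Degree does not determine influence. Moreover, the guarantees of [1], [3]–[6] are relative to an optimum that is itself restricted, and that optimum may be poor. We therefore study the *price of limited access*: the fraction of the unrestricted optimum that a restricted campaign can retain. As in [1], the accessible users form a random sample and the network is known. Three difficulties arise.

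**Arbitrary Structure:** An influential user may have few friends and be very unlikely to be reached. We must find substitutes for that user without assuming any degree distribution.

**Overlapping Cascades:** Substitutes for different seeds may influence the same people. Marginal influence is not monotone in the set of live edges, so the usual correlation inequalities do not apply to it.

**Adaptive Benchmark:** The unrestricted competitor may select each seed after observing all earlier cascades.

We handle these with one inequality. It bounds the *square* of the optimal spread by a sum of marginal influences over a set of users and of their squares over its boundary. Our contributions follow. They assume $k\le pn$, hold in expectation over the sample, and allow an agent to serve as a seed itself.

- **A square-root law.** In every symmetric network, one hop retains at least a $(2-k^{-1/2})\sqrt p-16p$ fraction of the full-access optimum. No policy guarantees more than $2\sqrt p$, however many hops it uses. Thus the worst-case fraction is $(2-o(1))\sqrt p$ as $p\to0$ and $k\to\infty$. Without a hop it is $\Theta(p)$.

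- **The full trade-off.** Suppose the optimum influences $\Theta(L)$ users per seed. Over symmetric networks, the worst-case fraction is
$$\Theta(1/L+p)\ \text{ with no hop},\qquad \Theta\big(1/L+\min\{pL,\sqrt{ph},1\}\big)\ \text{ with }h\ge1\text{ hops}.$$
Friends therefore improve the worst-case order exactly when $L\gg1/\sqrt p$.

- **Adaptivity.** Both statements also hold when adaptive limited-access seeding is compared with the adaptive full-access optimum. A single greedy rule gives the lower bounds in both cases.

- **The role of symmetry.** For arbitrary propagation probabilities, the worst-case one-hop fraction is $\Theta(p\log(2/p))$. For the weighted cascade on undirected graphs it is again of order $\sqrt p$, in the non-adaptive case.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Sections 5 and 6 treat the non-adaptive and adaptive cases. Section 7 gives matching examples and examines the assumptions, and Section 8 concludes. All proofs are in the supplementary material at the end.

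## 2 Related Work

Kempe *et al.* [2] formulated IM and proved that influence is monotone and submodular. Seeman and Singer [3] introduced two-stage seeding. Later work treated general submodular objectives [4], costs [5], additive objectives [6], and discounts with adaptive feedback [1]. These papers approximate the restricted optimum. Our algorithm is essentially the greedy rule of [1] with full discounts. What is new is its comparison with the unrestricted optimum.

The closest structural results concern degrees. The friendship paradox is due to Feld [7], and [1] gives its set-wise form. Lattanzi and Singer [8] proved asymptotic degree gaps between a small sample and its neighbors in power-law networks with some random edges. Horel and Singer [6] measured such gains empirically. Akbarpour *et al.* [9] compared random and optimal seeding in random network models. Eckles *et al.* [10] limited what the campaign knows, rather than whom it can seed. We know of no earlier determination of the price of limited access for arbitrary networks.

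Percolation methods were used for symmetric IM by Khanna and Lucier [11]. Recently, de Azevedo and Hennebelle [12] used them to bound the adaptivity gap by $5\sqrt k$. Our adaptive results are proved directly and lose no such factor.

Several of our ingredients have earlier sources. Splitting a cluster at a cut goes back to Hammersley [14] and to the Simon–Lieb inequality [15]. Revealing a sample in greedy order is familiar from secretary problems [16]. Hybrid live-edge graphs appear in [17], and Lemma 5 is a standard consequence of the framework of [13]. Our simplest extremal network resembles the lower-bound instance of [18]. The degree bound used for Theorem 7 has a known counterpart for linear thresholds [19].

## 3 Model

A network consists of a finite undirected friendship graph $G(V,E)$ with $n=|V|$, and a propagation probability $q_{uv}\in[0,1]$ for each ordered pair of friends. It is **symmetric** if $q_{uv}=q_{vu}$ for all friends $u,v$. Different friendships may have different probabilities. Let $N_h[U]$ be the set of users within distance $h$ of $U$ in $G$, and let $N(U)=N_1[U]\setminus U$.

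**The diffusion model** is the independent cascade model. Each directed edge $(u,v)$ is live independently with probability $q_{uv}$. The set reached from $T$ along live edges is $C(T)$, and $I(T)=\mathbb E|C(T)|$. For a single user we write $C(u)$ and $I(u)$.

In a symmetric network, only the first attempt across a friendship matters. We then use the equivalent model with one undirected edge per friendship, which is valid for adaptive seeding too (see [11], [12]). In that model $C(u)$ is a connected component, so
$$z\in C(v)\ \Longrightarrow\ C(z)=C(v).\tag{1}$$

**The seeding model** starts from a set $X$ that contains each user independently with probability $p\in(0,1]$, independently of the live edges. An *$h$-hop policy with budget $k$* knows the network and $X$, and selects at most $k$ seeds from $N_h[X]$. Its *spread* is the expected number of influenced users, where the expectation includes $X$. We assume throughout that $1\le k\le pn$.

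The case $h=0$ is one-stage seeding. The case $h=1$ is the two-stage model of [1] with full discounts and stage budgets $B_1=B_2=k$, except that an agent may also be a seed. For $h\ge2$, intermediaries are not charged.

Our first statement is a friendship paradox for influence. For a function $g$ on $V$, write $g^+(z)=\max_{u\in N_1[z]}g(u)$.

**Lemma 1.** *In a symmetric network, let $T$ have at most $K$ users and let $1\le t\le n$. The $t$ largest of the numbers $I^+(z)$, $z\in V$, sum to at least*
$$\big(2\sqrt{t/K}-1\big)\,I(T).$$
*For all positive integers $K,L$, equality is attained in some network with $t=KL^2$.*

This explains the square-root law. Among the best $t=K/p$ potential agents, about $K$ are accessible. The influences of their best choices sum to about $2\sqrt p\,I(T)$ or more. The rest of the analysis shows that overlaps do not change this leading term.

## 4 Problem Formulation

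We compare a limited-access policy that has $k$ seeds with a full-access policy that has $K$ seeds. In each of two cases we define the benchmark $\mathrm{OPT}_K$. For a partly completed campaign, we also define the *gain* $\Delta(u)$, the *current spread* $W$, and the *remaining value* $M$.

### 4.1 Non-adaptive Case

Seeds are selected before any diffusion is observed, and $\mathrm{OPT}_K=\max_{|T|\le K}I(T)$. Fix an optimal $T$. If $S$ is the current seed set, then
$$\Delta(u)=I(S\cup\{u\})-I(S),\qquad W=I(S),\qquad M=I(S\cup T)-I(S).$$

### 4.2 Adaptive Case

After each seed, the policy observes its cascade and the states of the edges leaving influenced users. Now $\mathrm{OPT}_K=\mathrm{OPT}_K(G)$ is the largest spread of an adaptive policy with $K$ seeds and full access. If $A$ is the set influenced so far, then
$$\Delta(u)=I_{G-A}(u),\qquad W=|A|,\qquad M=\mathrm{OPT}_K(G-A),$$
where $\Delta=0$ on $A$. In both cases, gains never increase as seeds are added.

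### 4.3 Greedy Referral

> **Algorithm 1: Greedy Referral**
>
> 1. Set $Z\leftarrow X$.
> 2. Repeat $k$ times, or until $Z$ is empty:
>    - Select $z\in Z$ and $u\in N_h[z]$ maximizing $\Delta(u)$. Break ties by a fixed order on pairs.
>    - Remove $z$ from $Z$, seed $u$, and update $\Delta$.

Let $F$ be the spread of Algorithm 1. To analyze it, we reveal $X$ gradually in a *scan*.

At step $j$, the scan takes the best pair $(z_j,u_j)$ over **all** users $z$ not yet scanned, and records its gain $\lambda_j$. It then reveals $\xi_j=\mathbf 1\{z_j\in X\}$ and seeds $u_j$ if $\xi_j=1$. It stops after $k$ successes or $n$ steps. A successful pair is in particular the best pair among the unused members of $X$. Hence the scan selects the same seeds as Algorithm 1.

For every fixed live-edge graph, each step tests a fresh user. We may therefore take $\xi=(\xi_1,\xi_2,\dots)$ to be an infinite i.i.d. Bernoulli$(p)$ sequence, independent of the live edges. Let $\tau$ be the position of its $k$-th success, and put
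$$m=\lceil k/p\rceil\le n,\qquad t=\min\{\tau,m\},\qquad \Lambda=\sum_{j\le t}\lambda_j .$$
In statements about the scan, $\Delta,W,M$ refer to the start of step $t$, and $y(z)=\max_{u\in N_h[z]}\Delta(u)$.

**Lemma 2.** *In any network, in either case and for any $h\ge0$:*

*(a) $p\,\mathbb E\Lambda\le F$ and $\mathbb EW\le F$.*

*(b) $\lambda_1\ge\dots\ge\lambda_t$. Also $y(z_j)\le\lambda_j$ for $j\le t$, and $y(z)\le\lambda_t$ for every other user $z$.*

*(c) $\sum_{j\le t}\max\{\lambda_j,1\}\le\Lambda+W$.*

*(d) $p\,\mathbb Et\ge k-\sqrt k/2$, and the event $\mathcal E=\{t\ge k/(2p)\}$ has probability at least $1/2$.*

*(e) $F\ge k/4$.*

We state our guarantees for exact gains. Estimating gains by simulation takes time polynomial in $n$ and $1/\eta$, and lowers the guarantees on $F$ by at most $2\eta k$. This is explained after the proof of Lemma 2.

## 5 Non-adaptive Influence Maximization

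### 5.1 A Quadratic Cut Inequality

Submodularity and monotonicity give
$$0\le M\le\mathrm{OPT}_K,\qquad \mathbb E[M+W\mid\xi]\ge\mathrm{OPT}_K.\tag{2}$$

We now show that a large remaining value forces many large gains. A large cascade that starts in a set $U$ must contain many users of $U$, or leave through valuable boundary users. By (1), each of those users would have triggered the same cascade. The size of the cascade therefore enters twice.

**Lemma 3 (Cut inequality).** *In a symmetric network, let $S$ and $T$ be any sets with $|T|\le K$. Define $\Delta,W,M$ as in Section 4.1, and put $R=(M-W)_+$. There is $\nu:V\to[0,\infty)$ with $\sum_v\nu(v)=M$ such that, for every $U\subseteq V$,*
$$\frac{R^2}{K}\le\sum_{z\in U}\Delta(z)+\sum_{z\in N(U)}\Delta(z)^2+\sum_{v\notin U}\nu(v)\Delta(v).\tag{3}$$

Averaging (3) over a random level set of $\Delta$ turns it into a statement about friends.

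**Lemma 4.** *Suppose that nonnegative $\Delta$, $\nu$ and $R$ satisfy (3) for all $U$, and that $\sum_v\nu(v)=M$. Then, for every $a\ge1$,*
$$\sum_{z\in V}\big(\Delta^+(z)-a\big)_+\ge\frac{R^2}{aK}-M.$$

### 5.2 Guarantees against Full Access

**Theorem 1 (Square-root law).** *Let the network be symmetric, $h\ge1$, $k\le pn$ and $K\ge1$. Put $r=\sqrt{pk/K}$. Then*
$$F\ge\Big(\big(2-k^{-1/2}\big)r-4p-12r^2\Big)\mathrm{OPT}_K.$$
*In particular, $F\ge\big((2-k^{-1/2})\sqrt p-16p\big)\mathrm{OPT}_k$.*

The next theorem gives up the sharp constant. In exchange it covers every sampling rate, number of hops and cascade size.

**Theorem 2.** *Let the network be symmetric, $h\ge1$, $k\le pn$ and $L=\mathrm{OPT}_k/k$. Then*
$$F\ge\frac1{40}\Big(\frac1L+\min\big\{pL,\sqrt{ph},1\big\}\Big)\mathrm{OPT}_k .$$

## 6 Adaptive Influence Maximization

Theorems 1 and 2 depend on the case only through (2) and (3). We now establish both for adaptive seeding.

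**Lemma 5.** *In any network, (2) holds in the adaptive case.*

**Lemma 6.** *In a symmetric network, let $A\subseteq V$ and define $\Delta,M$ as in Section 4.2. There is $\nu:V\to[0,\infty)$ with $\sum_v\nu(v)=M$ such that (3) holds for every $U$ with $R=M$.*

**Theorem 3.** *Under the same assumptions, Theorems 1 and 2 hold for the adaptive version of Algorithm 1 against the adaptive full-access optimum.*

The parameter $K$ also covers the discount model of [1]. Consider a full-access competitor with total budget $B$ whose accepted discounts are all at least $d_{\min}>0$. It obtains at most $K=\lfloor B/d_{\min}\rfloor$ seeds. If acceptance is independent of diffusion, its spread is at most $\mathrm{OPT}_K$, whatever the acceptance functions are. Theorem 3 then applies to it.

## 7 Tightness and the Role of the Assumptions

### 7.1 Extremal Networks

The upper bounds in Theorems 4–6 hold for all policies, including adaptive ones with unlimited computation. They hold under either definition of $\mathrm{OPT}$. Each example is padded with isolated users so that $k\le pn$.

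**Theorem 4.** *Fix $p$ and $k$.*

*(i) For every $K$ there is a symmetric network in which, for all $h$, every $h$-hop policy has spread at most $2\sqrt{pk/K}\,\mathrm{OPT}_K$.*

*(ii) For all integers $h,L\ge1$ there is a symmetric network with $L\le\mathrm{OPT}_k/k\le6L$ in which every $h$-hop policy has spread at most*
$$c\,\big(1/L+\min\{pL,\sqrt{ph},1\}\big)\,\mathrm{OPT}_k,$$
*where $c$ is an absolute constant.*

Part (ii) shows that the one-hop order $\sqrt p$ persists for arbitrarily large cascades.

### 7.2 Seeding without Friends

**Theorem 5.** *Let $h=0$. In every network with $k\le pn$ and in either case, $F\ge\frac16(p+1/L)\mathrm{OPT}_k$, where $L=\mathrm{OPT}_k/k$. For every integer $L\ge1$, there is a symmetric network with $\mathrm{OPT}_k=kL$ in which every $0$-hop policy has spread at most $(p+2/L)\mathrm{OPT}_k$.*

### 7.3 Asymmetric Propagation

Without symmetry, a hop gains only a logarithmic factor in the worst case. Referrals still follow friendships in either direction.

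**Theorem 6.** *Let $h=1$. In every network with $k\le pn$ and in either case,*
$$F\ge\tfrac p5\ln\big(1+\tfrac1{4p}\big)\,\mathrm{OPT}_k.$$
*For all $p$ and $k$, there is a network in which every one-hop policy has spread $O(p\log(2/p))\,\mathrm{OPT}_k$.*

The experiments of [1] use the weighted cascade. On an undirected graph with degrees $d(\cdot)$, it sets $q_{uv}=\alpha/d(v)$ with $\alpha\le1$. This model is asymmetric, but it obeys a square-root law for a simpler reason.

**Theorem 7.** *Suppose that $q_{uv}\le1/d(v)$ for all friends $u,v$, and that $k\le pn$. In the non-adaptive case, with $L=\mathrm{OPT}_k/k$, some one-hop policy has spread at least*
$$\tfrac1{10}\big(1/L+\min\{pL,1\}\big)\mathrm{OPT}_k\ \ge\ \tfrac{\sqrt p}{10}\,\mathrm{OPT}_k.$$
*For every integer $L\ge2$, there is such a network with $\mathrm{OPT}_k=kL$ in which no one-hop policy exceeds $(2/L+pL)\mathrm{OPT}_k$.*

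## 8 Conclusion and Future Work

For symmetric independent cascades and a random accessible set, friends raise the worst-case share of the full-access optimum from order $p$ to order $\sqrt p$. The leading constant is $2$ for small $p$ and large budgets, and greedy referral attains it with or without feedback.

For fixed $k$ and $p\to0$, we place the constant only between $2-k^{-1/2}$ and $2$. We also leave open the sharp constant for very large cascades, and the price of access when the network must be learned.

# Supplementary Material

## S1 Missing Proofs

### S1.1 Proof of Lemma 1

We use Lemmas 3 and 4, whose proofs do not depend on this one. Take $S=\emptyset$, so that $\Delta(u)=I(u)$ and $R=M=I(T)$. Let $a\ge1$ be the $t$-th largest value of $I^+$. The sum in question equals
$$ta+\sum_z(I^+(z)-a)_+\ \ge\ ta+\frac{I(T)^2}{aK}-I(T)\ \ge\ \big(2\sqrt{t/K}-1\big)I(T).$$

For equality, take $K$ disjoint paths of $L$ users with edge probabilities $1$, together with $KL^2-KL$ isolated users. Let $T$ contain one user from each path. Both sides equal $2KL^2-KL$. ∎

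### S1.2 Proof of Lemma 2

(a) A successful step $j$ adds $\lambda_j$ to the spread, in conditional expectation in the adaptive case. The event $\{j\le t\}$ and the value $\lambda_j$ depend only on $\xi_1,\dots,\xi_{j-1}$ and the live edges. Hence $F\ge\mathbb E\sum_{j\le t}\xi_j\lambda_j=p\,\mathbb E\Lambda$. The current spread never decreases, so $\mathbb EW\le F$.

(b) At step $j$, every pair whose agent is unscanned has gain at most $\lambda_j$. Gains never increase, and the set of unscanned users only shrinks.

(c) Let $\pi(z)=\Pr[z\in C(S)]$ in the non-adaptive case, and $\pi(z)=\mathbf 1\{z\in A\}$ in the adaptive case. Then $\sum_z\pi(z)=W$. A seed influences itself, so $\lambda_j\ge\Delta(z_j)\ge1-\pi(z_j)$. Thus $\max\{\lambda_j,1\}\le\lambda_j+\pi(z_j)$, and the $z_j$ are distinct.

(d) Let $Y=\xi_1+\dots+\xi_m$. The first $t$ trials contain $\min\{k,Y\}$ successes, so $p\,\mathbb Et=\mathbb E\min\{k,Y\}$. Since $k\le mp\le k+p$,
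$$\mathbb E(k-Y)_+\le\tfrac12\mathbb E|Y-mp|\le\tfrac12\sqrt{(k+p)(1-p)}\le\tfrac12\sqrt k.$$
If $\mathcal E$ fails, then the first $\lfloor k/(2p)\rfloor$ trials contain at least $k$ successes. By Markov's inequality this has probability at most $1/2$.

(e) By (c), $t\le\Lambda+W$. Hence $k/2\le p\,\mathbb Et\le(1+p)F\le2F$. ∎

*Estimated gains.* Suppose all gains are estimated once per round using fresh randomness, with expected maximum error at most $\eta$. Run the scan on the estimates, and let $\lambda_j$ be the largest true gain of a pair whose agent is unscanned at step $j$. The chosen pair falls short of $\lambda_j$ by at most twice the maximum error. Then (b)–(d) are unchanged, and (a) and (e) hold with $F+2\eta k$ in place of $F$. All later lower bounds use $F$ only through (a) and (e).

### S1.3 Proof of Lemma 3

Order $T$ as $v_1,v_2,\dots$. Set
$$\nu(v_i)=I(S\cup\{v_1,\dots,v_i\})-I(S\cup\{v_1,\dots,v_{i-1}\}),$$
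and $\nu=0$ outside $T$. Then $\sum_v\nu(v)=M$ and $\nu\le\Delta$.

Fix $U$. Define $\psi=1$ on $U$, $\psi=\Delta$ on $N(U)$, and $\psi=0$ elsewhere. Write $\psi(Q)=\sum_{z\in Q}\psi(z)$. The first two sums in (3) add up to $\sum_z\psi(z)\Delta(z)$.

*Step 1: Exploring inside $U$.* For $v\in T\cap U$, let $P_v$ be the set reached from $v$ by live paths inside $U$. Let $O_v\subseteq N(U)$ be the set of users outside $U$ that are joined to $P_v$ by a live edge. Put $Q_v=P_v\cup O_v$ and $P=\bigcup_vP_v$.

Let $\mathcal G$ be the $\sigma$-field generated by $P$ and the states of all edges touching $P$. It determines every $P_v$ and $O_v$. The event $\{P=P_0\}$ depends only on the edges touching $P_0$. So, given $\mathcal G$, the other edges are independent with their original probabilities.

Form a second live-edge graph by keeping those other edges and resampling all edges that touch $P$. This graph has the original distribution and is independent of $\mathcal G$. Write $C'$ for reachability in it.

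*Step 2: Assigning users to seeds.* Call a user *eligible for* $v\in T\cap U$ if it lies in
$$\Big(C(v)\cap\big(P_v\cup C'(O_v)\big)\Big)\setminus\big(C(S)\cup C'(S)\big).$$

Every user $u\in C(T\cap U)$ outside $C(S)\cup C'(S)$ is eligible for some $v$. This is clear if $u\in P$. Otherwise, take a live path from $T\cap U$ to $u$, and let its last vertex in $P$ belong to $P_v$. The next vertex is outside $U$, since it would otherwise lie in $P_v$. It therefore belongs to $O_v$. The rest of the path avoids $P$, so it is also live in the second graph.

Assign each eligible user to the first seed for which it is eligible. Let $Y_v$ be the number assigned to $v$.

A user of $C(T)\setminus C(S)$ that is left unassigned lies either in $C'(S)$ or outside $C(T\cap U)$. In the second case, the first seed of $T$ that reaches it is outside $U$. Since $\mathbb E|C'(S)|=W$, we obtain
$$R\le\sum_{v\in T\cap U}\mathbb EY_v+\sum_{v\in T\setminus U}\nu(v).\tag{4}$$

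*Step 3: Counting from the seeds.* Since the second graph is independent of $\mathcal G$,
$$\mathbb E[Y_v\mid\mathcal G]\le|P_v|+\sum_{w\in O_v}\mathbb E\big|C'(w)\setminus C'(S)\big|=\psi(Q_v).\tag{5}$$

*Step 4: Counting from the explored users.* If $z\in Q_v$, then $C(z)=C(v)$ by (1). The assigned sets are disjoint and avoid $C(S)$. Hence, for every $z$,
$$\sum_{v:\,z\in Q_v}Y_v\le|C(z)\setminus C(S)|.$$
The right side has expectation $\Delta(z)$. Multiply by $\psi(z)$, sum over $z$, and use (5):
$$\sum_z\psi(z)\Delta(z)\ge\sum_{v\in T\cap U}\mathbb E\big[\psi(Q_v)Y_v\big]\ge\sum_{v\in T\cap U}\mathbb E\big[\mathbb E[Y_v\mid\mathcal G]^2\big]\ge\sum_{v\in T\cap U}(\mathbb EY_v)^2.$$

The right side of (4) has at most $K$ terms, and $\nu(v)^2\le\nu(v)\Delta(v)$. The Cauchy–Schwarz inequality now gives (3). ∎

### S1.4 Proof of Lemma 4

Draw $\theta\ge a$ with $\Pr[\theta\ge s]=a/s$ for $s\ge a$. Apply (3) to $U=\{z:\Delta(z)>\theta\}$, and take expectations.

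A user with $\Delta^+(z)\le a$ lies in neither $U$ nor $N(U)$. For any other user, put $b=\max\{\Delta(z),a\}\le\Delta^+(z)$. Then
$$\Delta(z)\Pr[z\in U]=b-a.$$
Moreover, $z\in N(U)$ exactly when $\Delta(z)\le\theta<\Delta^+(z)$. Thus
$$\Delta(z)^2\Pr[z\in N(U)]\le b^2\Big(\frac ab-\frac a{\Delta^+(z)}\Big)\le a\big(\Delta^+(z)-b\big).$$
Since $a\ge1$, these two contributions total at most $a(\Delta^+(z)-a)$.

Finally, $\Delta(v)\Pr[v\notin U]=\Delta(v)\Pr[\theta\ge\Delta(v)]\le a$ for every $v$. Therefore
$$R^2/K\le a\sum_z(\Delta^+(z)-a)_++aM.\qquad∎$$

### S1.5 Proof of Theorem 1

Write $\mathrm{OPT}=\mathrm{OPT}_K$, $x=F/\mathrm{OPT}$, $R=(M-W)_+$ and $a=\max\{1,\lambda_t\}$. Since $h\ge1$, we have $\Delta^+\le y$. Lemma 2(b),(c) and Lemmas 3 and 4 give
$$\Lambda+W\ \ge\ ta+\sum_{j\le t}(\lambda_j-a)_+\ \ge\ ta+\frac{R^2}{aK}-M\ \ge\ 2\sqrt{t/K}\,R-\mathrm{OPT}.$$

The number $t$ is a function of $\xi$. By (2),
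$$\mathbb E[R\mid\xi]\ge\mathrm{OPT}-2\,\mathbb E[W\mid\xi].\tag{6}$$
Take expectations, and use Lemma 2(a) and $t/\sqrt m\le\sqrt t\le\sqrt m$:
$$\frac Fp+F\ge\frac{2\,\mathbb Et}{\sqrt{mK}}\,\mathrm{OPT}-4\sqrt{m/K}\,F-\mathrm{OPT}.$$
Now $m\le(1+p)k/p$. Multiplying by $p/\mathrm{OPT}$ and applying Lemma 2(d) yields
$$x\ge\frac{(2-k^{-1/2})\,r}{\sqrt{1+p}}-p-px-4\sqrt2\,rx.$$

The theorem is trivial if $r>1$ or $x>2r$. Otherwise, $(1+p)^{-1/2}\ge1-p/2$ gives
$$x\ge(2-k^{-1/2})r-pr-p-2pr-8\sqrt2\,r^2\ge(2-k^{-1/2})r-4p-12r^2.\qquad∎$$

### S1.6 Proof of Theorem 2

Keep the notation of the previous proof, with $K=k$. Let $J=\{u:\Delta(u)>\lambda_t\}$. Every $z\in N_h[J]$ has $y(z)>\lambda_t$. By Lemma 2(b), $N_h[J]\subseteq\{z_1,\dots,z_t\}$.

The $h$ layers $N_{i+1}[J]\setminus N_i[J]$, $0\le i<h$, are disjoint. So one of them has at most $t/h$ users. For that $i$, take $U=N_i[J]$, whose boundary $N(U)$ is this layer.

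We have $\sum_{z\in U}\Delta(z)\le\Lambda$, and $\Delta\le\lambda_t\le\Lambda/t$ outside $U$. Hence (3) gives
$$\frac{R^2}k\le\Lambda+\frac{\Lambda^2}{th}+\frac{\Lambda\,\mathrm{OPT}}t.$$
On $\mathcal E$, it follows that
$$R\le\sqrt{k\Lambda}+\Lambda\sqrt{2p/h}+\sqrt{2p\Lambda\,\mathrm{OPT}}.$$

By (6) and Lemma 2(a),(d), $\mathbb E[R\,\mathbf 1_{\mathcal E}]\ge\mathrm{OPT}/2-2F$. Jensen's inequality and $\mathbb E\Lambda\le F/p$ then give
$$\frac12\le2x+\sqrt{\frac x{pL}}+x\sqrt{\frac2{ph}}+\sqrt{2x}.$$
If $36x\le\min\{pL,\sqrt{ph},1\}$, the right side is at most $(8+7\sqrt2)/36<1/2$, a contradiction. So $36x$ exceeds this minimum. Lemma 2(e) gives $4x\ge1/L$, and adding the two bounds proves the theorem. ∎

### S1.7 Proof of Lemma 5

A policy for $G-A$ can be imitated in $G$. Its cascades in $G-A$ are contained in those in $G$ and are determined by the observed edges. Hence $M\le\mathrm{OPT}_K$.

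Given $\xi$, the scan up to step $t$ is an adaptive policy, and the live edges keep their distribution. Condition also on its observations. No live edge leads from $A$ to $V\setminus A$, and the edges of $G-A$ are unexplored.

Run an optimal policy for $G$ on this same live-edge graph. A seed in $A$ reaches only users of $A$, and its feedback is already determined. A seed outside $A$ reaches, outside $A$, exactly its cascade in $G-A$. Any unobserved edges into $A$ act as independent private randomness.

The optimal policy thus induces a randomized policy for $G-A$ with at most $K$ seeds. Its conditional spread in $G$ is therefore at most $|A|+\mathrm{OPT}_K(G-A)=W+M$. Averaging over the observations proves (2). ∎

### S1.8 Proof of Lemma 6

Work in $G-A$, where $\Delta(z)=\mathbb E|C(z)|$. The claim is trivial if this graph is empty. Let an optimal deterministic policy choose $v_1,\dots,v_K$. Let $\mathcal F_i$ record its observations after round $i$, and let $Y_i$ be the number of users newly influenced in that round. Put
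$$\mu_i=\mathbb E[Y_i\mid\mathcal F_{i-1}]\le\Delta(v_i),\qquad \nu(v)=\mathbb E\sum_i\mu_i\mathbf 1\{v_i=v\}.$$
Then $\sum_v\nu(v)=M$. Fix $U$, and define $\psi$ as in the proof of Lemma 3.

Suppose $v_i$ is in $U$ and is not yet influenced. Let $P_i$ be the set it reaches by live paths inside $U$. Let $O_i\subseteq N(U)$ be the set of users outside $U$ joined to $P_i$ by a live edge, and put $Q_i=P_i\cup O_i$. Let $\mathcal G_i$ extend $\mathcal F_{i-1}$ by $P_i$ and the states of the edges touching it. In every other case, set $Q_i=\emptyset$ and reveal nothing further. Write $e_i=\mathbb E[Y_i\mid\mathcal G_i]$.

If $v_i\in U$, every newly influenced user outside $P_i$ is reached from some $w\in O_i$ through unexposed edges. In conditional expectation, $w$ reaches at most $\Delta(w)$ users in this way. Hence $e_i\le\psi(Q_i)$.

The sets $Q_i$ lie in distinct components, and $|C(z)|=Y_i$ for $z\in Q_i$ by (1). Therefore
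$$\sum_z\psi(z)\Delta(z)\ge\mathbb E\sum_i\psi(Q_i)Y_i=\mathbb E\sum_i\psi(Q_i)e_i\ge\mathbb E\sum_ie_i^2\,\mathbf 1\{v_i\in U\}.$$

If $v_i\notin U$, then $e_i^2=\mu_i^2\le\mu_i\Delta(v_i)$. So the right side of (3) is at least $\mathbb E\sum_ie_i^2$. Since $\mathbb E\sum_ie_i=M$, this is at least $M^2/K$. ∎

### S1.9 Proof of Theorem 3

Lemma 5 gives (2). Lemma 6 gives (3) with $R=M$, and hence also with $R=(M-W)_+$. Lemmas 2 and 4 apply to both cases. The proofs of Theorems 1 and 2 use nothing else. ∎

### S1.10 Proof of Theorem 4

*A general upper bound.* Partition the users into *blocks*, so that every user of a block influences the whole block with certainty. Single users are allowed as blocks.

The first seed in a block $b$ adds at most $I(b)$ in conditional expectation, and later seeds in $b$ add nothing. The block can be seeded only if $X$ meets $N_h[b]$. So for every $a\ge0$, every $h$-hop policy has spread at most
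$$ka+p\sum_b|N_h[b]|\,\big(I(b)-a\big)_+.\tag{7}$$

*(i)* Take $K$ disjoint paths of $L$ users with edge probabilities $1$, and pad with isolated users. Then $\mathrm{OPT}_K=KL$. With $a=1$, (7) bounds the ratio by
$$\frac k{KL}+p(L-1).\tag{8}$$
For $L=\lceil\sqrt{k/(pK)}\rceil$, each term is at most $\sqrt{pk/K}$.

*(ii)* If $ph>1/16$ or $L<\sqrt{h/p}$, then $\min\{pL,1\}\le4\min\{pL,\sqrt{ph},1\}$. The paths above, with $K=k$, then suffice by (8) and the trivial bound $1$.

Otherwise, choose the integer $D\ge1$ with $16^D\le1/(ph)<16^{D+1}$, and let $H=\lceil L/4^D\rceil$. Then $H\ge h$ and $L\le H4^D\le2L$.

Build a rooted tree of depth $D$. The root has $8\cdot2^D$ children, and every other internal node has $8$. So depth $j\ge1$ has $2^D8^j$ nodes. Replace each internal node by a path of $h$ users and each leaf by a path of $H$ users, with edge probabilities $1$. These paths are the blocks. Join the last user of each block to the first user of each child block, with probability $1/4$. The network consists of $k$ copies, padded with isolated users.

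*Influences.* A block at depth $j\ge1$ influences in expectation at most $H\sum_{i=0}^{D-j}2^i\le2H2^{D-j}$ users of its own subtree. The root reaches $4^D$ leaves in expectation, so
$$H4^D\le I(\text{root})\le h+2H4^D\le3H4^D.$$
For a block $b$ at depth $j\ge1$, summing over $b$ and its ancestors gives
$$I(b)\le4^{-j}\cdot3H4^D+\sum_{i=1}^j4^{i-j}\cdot2H2^{D-i}\le7H4^{D-j}.$$
No user has influence above $3H4^D$. Hence $L\le\mathrm{OPT}_k/k\le6L$ in both cases.

*Access.* For an internal block $b$, the set $N_h[b]$ meets only $b$, its parent, its siblings and its children. It contains at most $h$ users from each. Its size is thus at most $17h2^D$ at depths $0$ and $1$, and at most $17h$ at greater depths.

Apply (7) with $a=7H$, so that leaves and isolated users contribute nothing to the sum. One copy contributes at most
$$51hH8^D+238hH16^D+119hH8^D\sum_{j=2}^{D-1}2^j\ \le\ 408\,hH16^D\ \le\ 408H/p.$$
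Every policy therefore has spread at most $415kH$. The ratio is at most $415\cdot4^{-D}<1660\sqrt{ph}$. In the present case $\sqrt{ph}=\min\{pL,\sqrt{ph},1\}$. ∎

### S1.11 Proof of Theorem 5

Take $K=k$. Each distinct seed $v$ adds at most $\Delta(v)$, so $M$ is at most the sum of the $k$ largest gains. Since $t\ge k$, Lemma 2(b) gives $M\le\Lambda$. By (2), $\mathrm{OPT}_k-F\le F/p$. Hence $2F\ge p\,\mathrm{OPT}_k$. Adding $4F\ge k$ proves the lower bound.

For the upper bound, take $k$ stars, each with $L^2$ leaves and symmetric edge probability $(L-1)/L^2$. A center has influence $L$, and a leaf has influence at most $2-1/L\le L$. So $\mathrm{OPT}_k=kL$. With $a=2$, (7) is at most $2k+pkL$. ∎

### S1.12 Proof of Theorem 6

Take $K=k$. For $j\le t$, let $U=\{u:\Delta(u)>\lambda_j\}$. By Lemma 2(b), $|N_1[U]|<j$.

A user outside $U$ that is reached from a seed in $U$ is also reached from $N(U)$. Each seed outside $U$ adds at most $\lambda_j$ in conditional expectation. So in both cases, and without symmetry,
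$$M\le|U|+\sum_{z\in N(U)}\Delta(z)+k\lambda_j\le(j+k)\max\{\lambda_j,1\}.$$

Put $\ell=\ln(1+1/(4p))$. On $\mathcal E$, Lemma 2(c) gives
$$\Lambda+W\ge M\sum_{j\le t}\frac1{j+k}\ge M\ln\Big(1+\frac t{k+1}\Big)\ge\ell M.$$
By (2) and Lemma 2(a),(d), $F/p+F\ge\ell(\mathrm{OPT}_k/2-F)$. Since $p\le1$ and $p\ell\le1/4$, we get $F\ge p\ell\,\mathrm{OPT}_k/5$.

For the upper bound, take $k$ complete binary trees of depth $D=\lceil\log_2(1/p)\rceil$. Edges have probability $1$ downward and $0$ upward. Then $\mathrm{OPT}_k\ge k2^D$. A user at depth $j$ has influence at most $2^{D-j+1}$ and has at most three friends. With $a=1$, (7) is at most $k+8pk(D+1)2^D$. The ratio is at most $p(8D+9)$. ∎

### S1.13 Proof of Theorem 7

We first show that $I(v)\le1+d(v)$. Fix a friend $w$ of $v$, and start a walk by moving from $v$ to $w$. At each user, the walk picks a uniformly random friend. It stops if that friend is the user it has just left, and moves there otherwise.

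A simple path $v,x_1=w,\dots,x_s$ is live with probability at most $\prod_{i=1}^s1/d(x_i)$. This product is the probability that the walk follows the path and stops at $x_s$. These events are disjoint for different paths. So paths that begin with $(v,w)$ contribute at most $1$ to $I(v)$, which proves the claim.

Order an optimal set $T$, and let $\mu_i\le1+d(v_i)$ be the marginal influence of its $i$-th seed $v_i$. That seed lies in $N_1[X]$ with probability at least $1-e^{-p\mu_i}$. The seeds with $\mu_i\ge L/2$ carry at least half of $\mathrm{OPT}_k$. By submodularity, seeding $T\cap N_1[X]$ gives spread at least
$$\sum_i\mu_i(1-e^{-p\mu_i})\ge\tfrac12\big(1-e^{-pL/2}\big)\mathrm{OPT}_k\ge\tfrac16\min\{pL,1\}\,\mathrm{OPT}_k.$$
Algorithm 1 gives at least $\mathrm{OPT}_k/(4L)$ by Lemma 2(e). The better of the two policies satisfies the stated bound.

For the upper bound, take $k$ stars of $L$ users with $q_{uv}=1/d(v)$. Centers have influence $L$ and leaves have influence $2$, so $\mathrm{OPT}_k=kL$. With $a=2$, (7) is at most $2k+pkL^2$. ∎
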